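\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathscr A}
\newcommand{\E}{\mathcal E}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Mb}{\mathbf M}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Div}{Div}

\title[Singular sets of almost full dimension]{Optimal interfaces between well-ordered materials can have singular sets of almost full dimension}
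\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Partial regularity theory for two-phase optimal design problems with a perimeter penalization shows that, for well-ordered materials, the singular set of the interface is $\Hc^{N-1}$-negligible. We prove that the exponent $N-1$ cannot be lowered uniformly in the materials. For every $s<2$ we exhibit two constant, anisotropic, strictly ordered tensors and a smooth load in the unit ball of $\R^3$ such that every design minimizing compliance plus perimeter, for the operator of gradient form $\nabla^5$, has a singular set of Hausdorff dimension at least $s$. For every $N\ge3$ and $s<N-1$ we also obtain a local minimizer with a singular set of dimension at least $s$ for a first-order, vector-valued free interface functional with two constant, ordered, positive definite quadratic densities. The materials depend on $s$ and have very high contrast. The singularities are produced by thin tubes, each of which forces a cloud of much thinner tubes around it.
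\end{abstract}

\maketitle

\section{Introduction}

Optimal mixtures of two materials tend to form infinitely fine microstructures \cite{KS}. A cost on the interface restores the existence of classical designs, and one would like to know how much of the fine geometry it removes. Arroyo-Rabasa \cite{AR} studied this question for the minimization of compliance in a general class of operators, which contains gradients, symmetrized gradients and higher gradients. His main theorem covers well-ordered materials, under a regularity assumption on the half-space problem. It states that the optimal interface is a $\mathrm C^1$-hypersurface outside a closed set of zero $\Hc^{N-1}$-measure.

For minimizers of the perimeter alone the singular set has dimension at most $N-8$. Since the bulk energy is quadratic, and its coefficients are constant in each phase, one might hope for a bound such as $N-2$ in the two-phase problem. We show that no bound below $N-1$ holds for the class of well-ordered materials.

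\subsection{Statement of the problem}
Let $\Omega\subset\R^N$ be a bounded Lipschitz domain and let $\A=\nabla^k$. Given positive definite symmetric tensors $\sigma_1,\sigma_2$ and a Borel set $A\subset\Omega$, put $\sigma_A=\sigma_1$ in $A$ and $\sigma_A=\sigma_2$ in $\Omega\setminus A$. For a bounded load $f$, let $w_A\in \mathrm W^{k,2}_0(\Omega)$ solve $\A^*(\sigma_A\A w_A)=f$. The problem of \cite{AR}, with empty exterior datum, is
\begin{equation}\label{P}
\text{minimize}\qquad E(A)=\int_\Omega fw_A+\Per(A;\overline\Omega)\qquad\text{among Borel sets }A\subset\Omega.\tag{P}
\end{equation}
It has a solution by the direct method \cite[Theorem 1.1]{AR}. We also consider the vectorial form of the functional of Ambrosio and Buttazzo \cite{AB} and Lin \cite{Lin},
\begin{equation}\label{F}
\mathcal F(v,A)=\int_{\Omega\cap A}Q_1(\nabla v)+\int_{\Omega\setminus A}Q_2(\nabla v)+\Per(A;\Omega),\qquad v\in \mathrm W^{1,2}(\Omega;\R^d).
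\end{equation}
A local minimizer of $\mathcal F$ is a pair that minimizes it under compactly supported changes of $v$ and $A$. As usual, $\partial A$ is the support of the Gauss--Green measure of $A$ and $\partial^*A$ is the reduced boundary. The singular set is
\[
\Sigma(A)=\Omega\cap(\partial A\setminus\partial^*A).
\]

\subsection{Main results and background of the problem}

\begin{theorem}[minimal compliance]\label{thm1}
Let $\Omega=B_1\subset\R^3$, let $\A=\nabla^5$ act on scalar functions, and let $0<s<2$. There exist constant positive definite tensors $\sigma_1,\sigma_2$, with $\sigma_1-\sigma_2$ positive definite, and a load $f\in \mathrm C_c^\infty(\Omega)$, such that every solution $A$ of \eqref{P} satisfies $\Hc^s(\Sigma(A))>0$.
\end{theorem}

The phenomenon is not tied to operators of high order.

\begin{theorem}[first gradients]\label{thm2}
Let $N\ge3$ and $s<N-1$. There exist positive definite quadratic forms $Q_1\le Q_2$ on $\R^{45\times N}$ and a local minimizer $(v,A)$ of \eqref{F} in $B_1\subset\R^N$ such that $\dim_{\Hc}\Sigma(A)\ge s$.
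\end{theorem}

\begin{remark}[scope]
The materials are anisotropic and depend on $s$, and their contrast is very large. The theorems say nothing about $N=2$, about scalar first-order problems, or about isotropic elasticity. We have not tried to optimize the order $5$ or the number $45$.
\end{remark}

Let us describe the mechanism. In dual variables the phase $A$ carries a current $T$ at the cost $\int|T|^2$, and the other phase is almost an insulator. Away from the load, and up to a small leak,
\begin{equation}\label{law}
\Delta^2\dv T+\delta\,p(\nabla)\cdot T=0,
\end{equation}
where $p$ is a generic quintic vector polynomial and $\delta$ is small. If $\delta=0$, a tube of radius $a$ and flux $\theta$ costs about $\theta^2a^{-2}+a$ per unit length, which is at best $\theta^{2/3}$. If $\delta>0$, equation \eqref{law} makes the tube induce a source of order $\delta$ in the surrounding volume, and this source has to be drained by thinner tubes. In three dimensions the exponent $2/3$ is critical for the irrigation of a volume: every dyadic level of an irrigating tree costs the same. Thus a fraction of the energy that is only polynomially small in $\delta$ passes to a far smaller scale, where the process starts again.

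The proof has four steps. First we show that smooth currents can be replaced by tubes, compatibly with \eqref{law}, at nearly the cost one would pay for $\delta=0$ (Section \ref{s:irr}). Second, we bound fluxes by the $3/2$-th power of the energy, and prove that a limiting network which induces no source carries no current (Section \ref{s:flux}). Third, we deduce that a thin piece of a minimizer is surrounded by a cloud of tubes, since otherwise it could be removed (Section \ref{s:lower}). A stopping-time construction then gives both theorems (Section \ref{s:main}).

We briefly recall earlier work. For scalar potentials and ordered conductivities, the negligibility of $\Sigma(A)$ and the regularity of $\partial^*A$ are due to Ambrosio and Buttazzo \cite{AB}, Lin \cite{Lin}, and Lin and Kohn \cite{LK}; see Larsen \cite{La} for the plane. De Philippis and Figalli \cite{DPF} and Fusco and Julin \cite{FJ} proved bounds of the form $\dim_{\Hc}\Sigma(A)\le N-1-\eta$, with $\eta>0$ depending on the data; see also \cite{EL}. Theorems \ref{thm1} and \ref{thm2} show that for higher gradients and for systems such an $\eta$ must depend on the materials, even if they are well-ordered.

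Dyadic irrigation trees and their critical exponent come from branched transport \cite{Xia,BCM}. Branched transport functionals arise from a competition between bulk and surface energy in \cite{CGOS}, and the dimension of the irrigated measure in a related model is studied in \cite{DGR}. The principle that a differential constraint can forbid concentration on curves, and its proof by blow-up, are taken from \cite{DR,ADHR}. The Whitney decomposition argument in Section \ref{s:lower} is the classical one based on the Marcinkiewicz integral \cite[Chapter I]{St}. We do not use any regularity theorem for the interface.

\section{Notation and preliminaries}

We work in $\R^3$ until the last step of the proof of Theorem \ref{thm2}. For sets of finite perimeter we refer to \cite{Ma}. Fix $s\in(0,2)$ and an integer $n\ge\max\{100,50/(2-s)\}$. The parameter $\delta>0$ is always taken sufficiently small, and
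\[
K=\delta^{-n},\quad \e=\delta^{2/5},\quad L=|\log\delta|,\quad \gamma=\tfrac1{1000},\quad R_*=\delta^{-12\gamma},\quad J=10^4n^2 .
\]
A number is dyadic if it is an integer power of $2$. Sums over $h$ run over dyadic numbers, and $h\simeq t$ means that $h$ is the largest dyadic number not exceeding $t$. We set $\rho\simeq K^{-1/10}$. The constants $c,C>0$ may depend on $n$ and on the fixed auxiliary functions, but never on $\delta$.

We write $\psi_h=h^{-3}\psi(\cdot/h)$ for rescaled kernels, and $\mathcal M$ for the maximal operator. A \emph{test field for} $B_r(x)$ is a Lipschitz vector field $\psi$ supported in $\overline B_r(x)$ with $|\psi|+r|\nabla\psi|\le1$.

\subsection{The materials}
Fix a homogeneous polynomial $p:\R^3\to\R^3$ of degree five such that
\begin{equation}\label{generic}
\text{for every }t\in\mathbb S^2,\text{ the restriction of }t\cdot p(\xi)\text{ to }t^\perp\text{ is not divisible by }|\xi|^4 .
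\end{equation}
Almost every $p$ will do. Indeed, for fixed $t$ the restriction map is onto the six-dimensional space of quintics on $t^\perp$, in which the multiples of $|\xi|^4$ have codimension four, whereas $t$ has only two degrees of freedom.

Let $V$ be the space of symmetric $5$-tensors. Define a linear map $\Mb$ with values in $\R^3$, vanishing on $V^\perp$, by
\[
\Mb\nabla^5w=\nabla\Delta^2w+\delta\,p(\nabla)w .
\]
Our materials are
\begin{equation}\label{materials}
\sigma_1=2K^{-1}I+\Mb^T\Mb,\qquad\sigma_2=K^{-1}I .
\end{equation}
For a vector field $T$ we put $\Lc T=\dv^5(\Mb^TT)=\Delta^2\dv T+\delta\,p(\nabla)\cdot T$.

\subsection{The dual problem}
A \emph{triple} $X=(T,\Xi,A)$ consists of a set $A$ of finite perimeter, a field $T\in \mathrm L^2$ with values in $\R^3$ that vanishes outside $A$, and a field $\Xi\in \mathrm L^2$ with values in $V$. Its stress is $\tau=\Mb^TT+\Xi$, and $\Div X=\dv^5\tau$. Let $K_A=K/2$ in $A$ and $K_A=K$ elsewhere. We use the measures
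\[
\mu=|T|^2\,dx+\Per(A;\cdot),\qquad m=\mu+K_A|\Xi|^2\,dx ,
\]
and call the total mass $\E(X)$ of $m$ the \emph{cost} of $X$. A triple $(0,\Xi,\emptyset)$ is a \emph{leak}; it costs $K\|\Xi\|_2^2$.

For given $\tau$ and $A$, the least value of $|T|^2+K_A|\Xi|^2$ is $\sigma_A^{-1}\tau\cdot\tau$. The principle of complementary energy therefore gives
\begin{equation}\label{dual}
E(A)=\min\{\E(X):X=(T,\Xi,A),\ \Div X=-f\text{ in }\Omega\}.
\end{equation}

We add triples by adding the fields and taking the union of the sets. Then $\E^{1/2}$ is subadditive, and $\E(\sum X_i)\le M\sum\E(X_i)$ if no point lies in more than $M$ supports. If $X'$ is supported in a ball $B$, then
\begin{equation}\label{add}
\E(X+X')\le\E(X)+\E(X')+2\big(m(B)\,\E(X')\big)^{1/2}.
\end{equation}
A compactly supported triple $X$ \emph{realizes} a distribution $g$ if $\Div X=g$ in $\R^3$.

\subsection{Kernels}
Fix a radial $\varphi\in \mathrm C_c^\infty(B_1\setminus\overline B_{3/4})$ with integral one and vanishing moments of orders $1,\dots,6J$. Put $\omega=\varphi-\varphi_2$, so that $\omega_h=\varphi_h-\varphi_{2h}$. By Newton's theorem, applied $3J$ times, $\omega=\Delta^{3J}\psi$ for a radial $\psi\in \mathrm C_c^\infty(B_2)$. Write $\Lc\nabla=\Delta^3-\delta P$, where $P$ has order six, and let
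\[
k=\nabla\sum_{j=0}^{J-1}\delta^jP^j\Delta^{3(J-1-j)}\psi .
\]
Then $\omega=\Lc k+\delta^J\dv^5e$, where $k,e\in \mathrm C_c^\infty(B_2)$ have derivatives bounded independently of $\delta$. Also $\omega=\dv^5e'$ with $e'\in \mathrm C_c^\infty(B_2;V)$. Hence, for every compactly supported distribution $g$,
\begin{align}
g*\omega_h&=\Lc(h^5k_h*g)+\dv^5(\delta^Jh^5e_h*g),\label{ker1}\\
g*\omega_h&=\dv^5(h^5e'_h*g).\label{ker2}
\end{align}

\subsection{Thin balls}\label{s:thin}
In this subsection and in Sections \ref{s:flux} and \ref{s:lower}, $X$ is a triple whose set $A$ is outward minimizing in an open set $U$, in the sense that $\Per(A;\overline B)\le\Per(A\cup B;\overline B)$ for all balls $B\Subset U$. All balls are understood to be compactly contained in $U$. Solutions of \eqref{P} have this property, because $\sigma_1\ge\sigma_2$.

The usual differential inequality for $|B_r(x)\setminus A|$ shows that this volume is at least $cr^3$, unless it vanishes for some radius. We identify $A$ with its set of points of density one, which is then open in $U$. With the relative isoperimetric inequality we get
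\begin{equation}\label{ext}
B_r(x)\not\subset A\quad\Longrightarrow\quad|B_{2r}(x)\setminus A|\ge cr^3,\qquad|A\cap B_{2r}(x)|\le C\Per(A;B_{2r}(x))^{3/2}.
\end{equation}

\begin{definition}
A ball $B_r(y)$ with $y\in\overline A$ is \emph{thin} if $\Div X=0$ in $B_{R_*r}(y)$, $m(\overline B_r(y))=\e r^2$, and
\[
m(\overline B_R(y))\le\e R^2,\qquad|A\cap B_R(y)|\le\tfrac12|B_R|\qquad\text{for }r\le R\le R_*r .
\]
A thin ball is \emph{stable} if there is no triple $X'$, equal to $X$ outside a compact subset of $B_{R_*r}(y)$, with
\[
\Div X'=\Div X,\qquad\|\tau'-\tau\|_2\le r,\qquad\E(X')\le\E(X)-\tfrac12\e r^2 .
\]
\end{definition}

For a thin ball the isoperimetric inequality gives
\begin{equation}\label{vol}
|A\cap B_R(y)|\le C\e^{3/2}R^3\qquad\text{for }r\le R\le R_*r .
\end{equation}
These notions are invariant under the scaling which replaces $T,\Xi$ by $r^{1/2}T(y+r\,\cdot)$, $r^{1/2}\Xi(y+r\,\cdot)$, and $A$ by $(A-y)/r$. This scaling divides costs by $r^2$.

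\begin{lemma}[stopping radius]\label{stop}
Let $y\in A\cup\partial^*A$ and $0<r''\le r'/R_*$. Assume that $\Div X=0$ in $B_{r'}(y)$, that $B_{r'/2}(y)\not\subset A$, and that $m(\overline B_R(y))<\e R^2$ for $r''\le R\le r'$. Then there is $r\in(0,r'')$ such that $B_r(y)$ is thin and $m(\overline B_R(y))\le\e R^2$ for $r\le R\le r'$.
\end{lemma}

\begin{proof}
Let $r$ be the supremum of the radii $R\in[0,r']$ with $m(\overline B_R(y))\ge\e R^2$. For $r<R\le r'$ the volume fraction of $A$ in $B_R(y)$ is within $C\e^{3/2}$ of $0$ or of $1$. By \eqref{ext} the first alternative holds at $R=r'$, and by continuity it holds throughout. Since $A$ has density $1$ or $1/2$ at $y$, we have $r>0$. Monotonicity gives $m(\overline B_r(y))=\e r^2$.
\end{proof}

\section{Irrigation of smooth currents}\label{s:irr}

An \emph{atom} of size $h$ and amplitude $b\le h^{-1/2}$ is a field $F\in \mathrm C_c^\infty(B_h(z);\R^3)$ with $|F|+h|\nabla F|\le b$. Its \emph{weight} is $h^{7/3}b^{2/3}$, which scales like a cost. A \emph{family} consists of finitely many atoms of at most $CL$ dyadic sizes, those of size $h$ having distinct centers in $\frac h2\Z^3$. To \emph{cut a field at scale $h$} is to multiply it by a standard smooth partition of unity subordinate to the balls $B_h(z)$, $z\in\frac h2\Z^3$.

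\begin{proposition}[realization of atoms]\label{atoms}
If $F$ is an atom in $B_h(z)$ of weight $W$, then $\Lc F$ is realized by a triple supported in $B_{\delta^{-\gamma}h}(z)$ of cost at most $CL^2W$. For a family of total weight $W$, the sum of these triples costs at most $\delta^{-4\gamma}W$.
\end{proposition}

The proof iterates the next lemma. Let $\eta(x)=\prod_i(1-|x_i|)_+$ and $\eta^h_z=\eta((\cdot-z)/h)$. Put $h_1\simeq K^{-8}$ and $R_1\simeq\delta^{-\gamma/(4n)}$. For $F\in \mathrm C_c^\infty(B_4;\R^3)$, dyadic $h\in[h_1,1]$ and $z\in h\Z^3$, define
\[
q^h_z=\int\eta_z^h\dv F,\qquad S_h=h\sum_z|q_z^h|^{2/3},\qquad
S_*=\Big(\max_{|\alpha|\le6J}\Big|\int x^\alpha F\Big|+\sum_hh\sum_z|q^h_z|\Big)^{2/3}.
\]

\begin{lemma}[one generation]\label{tree}
Assume that $|F|+|\nabla F|\le b$, where $K^{-1}\le b\le1$. Then
\[
\Lc F=\Div X_1+\Div X_2+\sum_i\Lc F_i ,
\]
where $X_1$ is supported in $B_C$ and
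\begin{equation}\label{treecost}
\E(X_1)^{1/2}\le C\Big(S_*^{1/2}+\sum_{h_1\le h\le1}S_h^{1/2}+K^{-1}\Big),
\end{equation}
$X_2$ is a leak in $B_{CR_1}$ of cost at most $K^{-2}$, and $(F_i)$ is a family of atoms in $B_{CR_1}$ of total weight at most $CL^2R_1^{1/3}(\delta b)^{2/3}$.
\end{lemma}

\begin{proof}
\emph{The network.} Note that $|q_z^h|\le Cbh^3$ and $q_z^{2h}=\sum_{y\in h\Z^3}\eta_z^{2h}(y)q^h_y$. Form a graph with vertices $(y,h)$, $y\in h\Z^3$, $h_1\le h\le1$, and a root at the origin. For $h<1$ join $(y,h)$ to $(z,2h)$ by an edge of flux $\eta^{2h}_z(y)q_y^h$. Join $(y,1)$ to the root with flux $q_y^1$. We say that the edges leaving $(y,h)$ have level $h$, and we discard edges of flux zero. The net outflow is $q_y^{h_1}$ at $(y,h_1)$ and zero at every other vertex.

To an edge from $y$ to $z$ with flux $\theta$ assign the radius $a=|\theta|^{2/3}$ and the field $\theta\,[y,z]*\varphi_a$, where $[y,z]$ is the tangent vector measure of the segment. This field has divergence $\theta\varphi_a(\cdot-y)-\theta\varphi_a(\cdot-z)$. It lives in the $a$-neighborhood of the segment, and it and its gradient are bounded by $C|\theta|a^{-2}$ and $C|\theta|a^{-3}$.

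Give each vertex the largest radius $a'$ of its edges. At each end of each edge add the radial corrector $\pm\theta\nabla\Delta^{-1}(\varphi_{a'}-\varphi_a)$, which replaces $\varphi_a$ by $\varphi_{a'}$ in the divergence. It lives in the ball of radius $a'$ about the vertex. At distance $t$ from the vertex, it and its gradient are bounded by $C|\theta|(a+t)^{-2}$ and $C|\theta|(a+t)^{-3}$.

We call the edge fields and correctors \emph{pieces}, and denote their sum by $\zeta$. Together with the neighborhoods and balls just named, the pieces of level $h$ form a triple of cost at most $C(S_{h/2}+S_h+S_{2h})$, since they have bounded overlap. Undefined terms are read as zero. Moreover, $\|\zeta\|_1\le CS_*^{3/2}$.

At the last level we have
\[
\dv(F-\zeta)=\sum_y\big(\eta_y^{h_1}\dv F-q_y^{h_1}\varphi_{a'_y}(\cdot-y)\big),\qquad a_y'\ge c|q_y^{h_1}|^{2/3}.
\]
Each summand has mean zero. Inserting $\pm q^{h_1}_y\varphi_{h_1}(\cdot-y)$ shows that it is the divergence of a field supported in $B_{Ch_1}(y)$ with squared $\mathrm L^2$-norm at most $C(h_1^5+|q_y^{h_1}|^{4/3})\le Ch_1^4$. Thus $\dv(F-\zeta)=\dv\xi$ with $\|\xi\|_2\le CK^{-4}$.

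\emph{The moments.} A polynomial field whose integral vanishes on all closed polygons in $B_1$ is a gradient, and so it annihilates all compactly supported divergence-free fields. Hence there are finitely many fixed closed polygons in $B_1$ whose moments of order at most $6J$ span the moments of all such fields. Match the moments of $F-\zeta-\xi$ by giving these polygons fluxes $|\theta|\le C(S_*^{3/2}+K^{-4})\le Cb$. Convolve each with $\varphi_a$, $a=|\theta|^{2/3}$, which does not change the moments. We count their edges as pieces of level $1$, and call their sum $\zeta_*$.

Let $X_1$ be the triple formed by all pieces. It satisfies \eqref{treecost}. Put $Y'=F-\zeta-\zeta_*$ and $Y=Y'-\xi$. Then $\dv Y=0$, the moments of $Y$ vanish up to order $6J$, and
\[
\Lc F=\Div X_1+\dv^5(\Mb^T\xi)+\delta\,p(\nabla)\cdot Y .
\]

\emph{The leak.} With $h_2=h_1^3$, write
\[
Y=\sum_{h_2\le h<R_1}Y'*\omega_h+Y*\varphi_{R_1}+(Y'-Y'*\varphi_{h_2})-(\xi-\xi*\varphi_{R_1}).
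\]
The moment conditions give $\|Y*\varphi_{R_1}\|_2\le CR_1^{-6J}\le K^{-4}$. A piece $Z$ of level $\ell$ and radius $a$ has $\|Z\|_2^2\le C\ell a$ and $\|\nabla Z\|_2^2\le C\ell/a$. Hence $\|Z-Z*\varphi_{h_2}\|_2^2\le C\ell h_2$, and $\|Y'-Y'*\varphi_{h_2}\|_2\le CLK^{-4}$. Apply \eqref{ker1} to $g=\delta\,p(\nabla)\cdot Y'$, noting that $\|Y'\|_2\le CL$. We obtain
\[
\Lc F=\Div X_1+\Div X_2+\sum_{h_2\le h<R_1}\Lc G_h,\qquad G_h=\delta\,\kappa_h*Y' .
\]
Here $X_2$ is a leak of cost at most $K^{-2}$, and $\kappa$ is a smooth matrix kernel in $B_2$ with mean zero.

\emph{The new atoms.} Cut $G_h$ at scale $h$. For any splitting of $Y'$ into fields $Z$, the part centered at $z$ has amplitude at most $C\delta h^{-3}\sum_Z\beta_z(Z)$, where
\[
\beta_z(Z)=\min\Big\{\int_{B_{3h}(z)}|Z|,\ h\int_{B_{3h}(z)}|\nabla Z|\Big\}.
\]
So $Z$ contributes at most $C\delta^{2/3}w(Z)$ to the weight, where $w(Z)=h^{1/3}\sum_z\beta_z(Z)^{2/3}$.

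If $Z$ is $F$, or the sum of all pieces of levels at most $h$, then $\beta_z(Z)\le Cb\min\{h,1\}^4$. Hence $w(Z)\le CR_1^{1/3}b^{2/3}$.

Next let $Z$ be a single piece of level $\ell>h$. For an edge field, $\beta_z(Z)\le C|\theta|h^4(h+a)^{-3}$, and $\beta_z(Z)\neq0$ for at most $C\ell(h+a)^2h^{-3}$ centers. For a corrector at $y$, $\beta_z(Z)\le C|\theta|h^4(h+a+|z-y|)^{-3}$, and $\beta_z(Z)=0$ unless $|z-y|\le C\ell$. In both cases
\[
w(Z)\le C\ell|\theta|^{2/3}\le C\ell^3b^{2/3}.
\]
There are at most $C\ell^{-3}$ pieces of level $\ell$. Summing over $\ell$ and $h$ gives the stated total weight.

Finally, since $|\theta|=a^{3/2}$, every $\beta_z(Z)$ above is at most $Ch^{5/2}$. For given $z$ at most $CL$ of them are nonzero. The amplitudes are thus at most $CL\delta h^{-1/2}\le h^{-1/2}$, as required of atoms.
\end{proof}

\begin{proof}[Proof of Proposition \ref{atoms}]
Suppose that every atom in $B_h(z)$ can be realized in $B_{\Lambda_jh}(z)$ at a cost at most $c_j$ times its weight. The leak $\Mb^TF$ shows that this holds with $\Lambda_0=1$ and $c_0=CK$.

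Consider an atom of size one. If $b<K^{-1}$, the same leak costs at most $Cb^{2/3}$. Otherwise apply Lemma \ref{tree}, in which $S_h,S_*\le Cb^{2/3}$, and realize the new atoms by hypothesis. The resulting triples overlap at most $CL\Lambda_j^3$ times. By scaling, the hypothesis holds with
\[
\Lambda_{j+1}=CR_1\Lambda_j,\qquad c_{j+1}=CL^2+CL^3\Lambda_j^3R_1^{1/3}\delta^{2/3}c_j .
\]
For $j\le2n$ we have $\Lambda_j\le\delta^{-\gamma}$, and so $c_{j+1}\le CL^2+\delta^{1/2}c_j$. It follows that $c_{2n}\le CL^2$. The assertion on families follows from the same bound on overlaps.
\end{proof}

\section{The flux bound and a Liouville theorem}\label{s:flux}

\begin{lemma}[flux bound]\label{flux}
Assume that $\Div X=0$ in $B_{2r}(x)$ and $B_r(x)\not\subset A$. Every test field $\psi$ for $B_r(x)$ satisfies
\begin{equation}\label{fluxeq}
\Big|\int T\cdot\psi\Big|\le C\Big(r^{-1/2}\mu(B_{2r}(x))^{3/2}+\int_{B_{2r}(x)}|\Xi|\Big).
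\end{equation}
\end{lemma}

\begin{proof}
Fix $\lambda>0$ and replace $|\Xi|$ by $|\Xi|+\lambda|T|$. The best constant $C_*$ in the resulting inequality, over all admissible balls, is finite. It suffices to bound it independently of $\lambda$. Scale the ball to $B_1$, and let $D$ be the resulting bracket on the right.

We shall choose small constants $\ell\ll\ell_1$. If $\mu(B_2)\ge\mu_0$, for a constant $\mu_0=\mu_0(\ell)>0$, the inequality follows from $\|T\|_{\mathrm L^1(B_1)}\le C\mu(B_2)^{1/2}$. So let $\mu(B_2)<\mu_0$. By \eqref{ext}, no ball of radius $\ell$ in $B_2$ lies in $A$. A partition of unity then gives, for $\ell'\in\{\ell,\ell_1\}$,
\begin{equation}\label{rem}
\Big|\int T\cdot\psi'\Big|\le CC_*(\ell')^{1/2}D\qquad\text{if }\operatorname{supp}\psi'\subset B_{3/2},\ |\psi'|\le\ell',\ |\nabla\psi'|\le1 .
\end{equation}
Up to a constant factor this applies to $\psi-\psi*\varphi_{\ell_1}$. The vectors $v_i=\mathbf e_i+\delta p(\mathbf e_i)$, where $(\mathbf e_i)$ is the standard basis, form a basis. It thus remains to estimate $\int\chi\,T\cdot v_i$ for $\chi\in \mathrm C_c^\infty(B_{3/2})$ with $\|\chi\|_{\mathrm C^6}\le C(\ell_1)$.

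Let $H_t=B_2\cap\{x_i=t\}$ for $|t|<7/4$. Let $j(t)$ be the sum of $\int_{H_t}|T|^2$ and the relative perimeter of the slice of $A$ in $H_t$. Then $\int j\le\mu(B_2)$. By the trace inequality the slice has small area. The planar isoperimetric inequality bounds this area by $Cj(t)^2$, and therefore
\begin{equation}\label{slice}
\int_{H_t}|T|\le Cj(t)^{3/2}\qquad\text{for a.e. }t .
\end{equation}

Cover $(-3/2,3/2)$ by consecutive intervals $I$ of length $\ell$. On a subset $I'\subset I$ of at least half the measure we have $j\le2\mu(B_2)/\ell$. The norms of $\mathrm L^2(I')$ and $\mathrm L^2(I)$ are uniformly equivalent on quartic polynomials. Hence there is a function $\beta$, vanishing outside the sets $I'$, such that $|\beta|\le C$ and $1-\beta$ is orthogonal to quartics on each $I$. Let $G^{(5)}=1-\beta$, with $G,\dots,G^{(4)}$ vanishing at the endpoints of all the intervals. Then $|G^{(l)}|\le C\ell^{5-l}$ for $l\le5$, and
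\[
\Mb\nabla^5\big(\chi\,G(x_i)\big)=\chi\,(1-\beta(x_i))\,v_i+\psi',\qquad|\psi'|\le C(\ell_1)\ell,\quad|\nabla\psi'|\le C(\ell_1).
\]
Test $\Div X=0$ with $\chi G(x_i)$. Use \eqref{slice} for the term with $\beta$, and \eqref{rem} for $\psi'$. Altogether,
\[
C_*\le C(\ell,\ell_1)+\big(C\ell_1^{1/2}+C(\ell_1)\ell^{1/2}\big)C_* .
\]
Choosing $\ell_1$ and then $\ell$ small completes the proof.
\end{proof}

We shall use the following standard interior estimate, which follows from its $\mathrm L^2$ version by interpolation and iteration:
\begin{equation}\label{ell}
\|\vartheta\|_{\mathrm C^1(B_1)}\le C\Big(\int_{B_2}|\vartheta|^{1/2}\Big)^2+C\|\Delta^2\vartheta\|_{\mathrm L^\infty(B_2)}.
\end{equation}

\begin{proposition}[Liouville theorem]\label{liou}
Let $T$ be a divergence-free vector distribution and $m$ a nonnegative Radon measure on $\R^3$. Suppose that, for some constant $C$:
\begin{enumerate}
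\item[(i)] $|T(\psi)|\le Cr^{-1/2}m(\overline B_{2r}(x))^{3/2}$ for every ball $B_r(x)$ and every smooth test field $\psi$ for it;
\item[(ii)] for every dyadic $r$ there is a smooth solution $\vartheta^r$ of $\Delta^2\vartheta^r=-p(\nabla)\cdot T*\varphi_r$ with
\[
|B_\ell(x)\cap\{|\vartheta^r|>\lambda^{3/2}\}|\le C\lambda^{-1}m(\overline B_{C\ell}(x))\qquad\text{for all }x\in\R^3,\ \ell\ge r,\ \lambda>0 .
\]
\end{enumerate}
Then $T=0$.
\end{proposition}

\begin{proof}
The hypotheses are invariant under the blow-ups $(r^2T(x+r\,\cdot),\,r^{-1}m(x+r\,\cdot))$ with $r$ dyadic. By (i) and \eqref{ell}, they pass to subsequential limits whenever the measures stay locally bounded. Assume that $T\ne0$.

\emph{Step 1: we may assume that $m(B_r(x))\le Cr$ for all balls.} Take a ball $B$ in which $T\neq0$. Call $(i,t)$ good if the function $t'\mapsto m(2B\cap\{x_i\le t'\})$ is differentiable at $t$. Put
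\[
\Phi(r)=\sup_{B\cap\{x_i=t\}}r^2|T*\varphi_r| .
\]
Suppose that $\Phi(r)\not\to0$, as $r\to0$ through dyadic values, for some good $(i,t)$. Blow up at points of the plane that nearly attain the supremum. In the limit $T\neq0$ and $m(\{x_i\in I\})\le C|I|$ for all intervals $I$, which proves the claim.

Otherwise (i) gives, for all good $(i,t)$,
\[
\int_{B\cap\{x_i=t\}}|T*\varphi_r|\le C\,\Phi(r)^{1/3}\,r^{-1}m(2B\cap\{|x_i-t|\le2r\})\to0 .
\]
Thus, for $\chi\in \mathrm C_c^\infty(B)$, the functions $g^r(t)=\int_{\{x_i=t\}}\chi\,T_i*\varphi_r$ tend to zero almost everywhere. Write $\omega=\Delta\psi$ with $\psi\in \mathrm C^\infty_c(B_2)$. Since $\dv T=0$, we have $\Delta T_i=\sum_{j\ne i}\partial_j(\partial_jT_i-\partial_iT_j)$. Integrating by parts in the planes and using (i), we find
\[
\|g^r-g^{2r}\|_{\mathrm L^1(\R)}\le C_\chi\,r^2\|\nabla T*\psi_r\|_{\mathrm L^1(B)}\le C_\chi\,r^{1/2}m(2B)^{3/2}.
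\]
So $g^r\to0$ in $\mathrm L^1$, and $T_i(\chi)=0$ for every $i$. This contradicts the choice of $B$.

\emph{Step 2: reduction to a line.} Now (i) gives $|T*\varphi_r(x)|\le Cr^{-3}m(\overline B_{2r}(x))$. Hence $T=\mathbf v\,m$ for a bounded field $\mathbf v$. Choose a Lebesgue point $x$ of $\mathbf v$ with $\mathbf v(x)\ne0$ at which $m(B_{8r}(x))\le Cm(B_r(x))$ along a sequence of dyadic radii tending to zero. The last property holds $m$-almost everywhere. For these radii, test (i) with $\mathbf v(x)$ times a cutoff function for $B_{2r}(x)$. This gives $m(B_r(x))\le Cr^{-1/2}m(B_r(x))^{3/2}$, that is, $m(B_r(x))\ge cr$.

Blowing up along these radii, we may assume that $\mathbf v$ is a nonzero constant and $m\ne0$. As $\dv T=0$, the measure $m$ is the product of length in the direction $t=\mathbf v/|\mathbf v|$ and a finite measure $\nu$ on $t^\perp$. The argument just given produces a point where $m$ has positive upper one-dimensional density. So $\nu$ has an atom. After a blow-up there, $m$ is a positive multiple of length on the line $\R t$.

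\emph{Step 3: the contradiction.} By (ii) and \eqref{ell}, $\vartheta^1$ is bounded and vanishes outside a cylinder around this line. Averaging over longer and longer segments in the direction $t$, we obtain a compactly supported function $\bar\vartheta$ on $t^\perp$ with
\[
\Delta^2\bar\vartheta=c'\,(t\cdot p)(\nabla)\bar\varphi,\qquad c'\neq0 .
\]
Here $\bar\varphi$ is the integral of $\varphi$ along lines parallel to $t$. The Fourier transforms of $\bar\vartheta$ and $\bar\varphi$ are entire, and the latter equals one at the origin. Comparing the terms of degree five shows that $|\xi|^4$ divides $t\cdot p(\xi)$ on $t^\perp$. This contradicts \eqref{generic}.
\end{proof}

\section{The lower bound: every stable thin ball has a cloud}\label{s:lower}

\begin{proposition}[lower bound]\label{cloud}
If $\delta$ is sufficiently small and $B_1$ is a stable thin ball, then the set
\[
G=\{x\in B_L\setminus A:\ \mu(B_{2\rho}(x))\ge\delta^2\rho^3\}
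\]
has measure at least $\delta^2$.
\end{proposition}

\begin{proof}
Suppose that $|G|<\delta^2$ for a sequence of triples with $\delta\to0$; we omit the index. Put
\[
\bar T=\e^{-3/2}T,\qquad\bar m=\e^{-1}m,\qquad\vartheta=\delta^{-1}\dv\bar T .
\]
Then $\bar m(B_R)\le R^2$ for $1\le R\le R_*$, and in $B_{R_*}$ we have
\begin{equation}\label{theta}
\Delta^2\vartheta=-p(\nabla)\cdot\bar T-\delta^{-1}\e^{-3/2}\dv^5\Xi .
\end{equation}
By \eqref{vol} and Lemma \ref{flux}, along a subsequence $\bar m\to m_\infty$ as measures and $\bar T\to T_\infty$ as distributions on $\R^3$. The limits satisfy hypothesis (i) of Proposition \ref{liou}.

\medskip\noindent\emph{Step 1: a weak-type estimate.} Fix a dyadic $r$, a ball $B_\ell=B_\ell(x_0)$ with $\ell\ge r$, and $\lambda_0>0$. We claim that, for small $\delta$ and $\lambda_0\le\lambda\le\delta^{-1/2}$,
\begin{equation}\label{weak}
|B_\ell\cap\{|\vartheta*\varphi_r|>\lambda^{3/2}\}|\le C\lambda^{-1}\bar m(B_{C_0\ell}(x_0))+\delta^2 ,
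\end{equation}
where $C$ and $C_0$ do not depend on $r,\ell,x_0,\lambda_0$.

Let $O$ be the open set where the maximal function of $\bar m\llcorner B_{C_0\ell}(x_0)$ exceeds $\lambda$. Then $|O|\le C\lambda^{-1}\bar m(B_{C_0\ell}(x_0))$. By \eqref{vol}, each point of $A\cap B_{C_0\ell/2}(x_0)$ is the center of a ball of radius $O(\e^{1/2})$ that is half filled by $A$. The maximal function at that point is at least of order $\e^{-3/2}\gg\delta^{-1/2}$, so the point lies in $O$.

Take a Whitney decomposition of $O$ into cubes with centers $x_i$ and sides $r_i$, and an associated partition of unity. Let $x\in B_\ell\setminus(O\cup G)$, and write
\[
\vartheta*\varphi_r=\vartheta*\varphi_\rho-\sum_{\rho\le h<r}\vartheta*\omega_h .
\]
Since $x\notin A\cup G$, Lemma \ref{flux} gives
\[
|\vartheta*\varphi_\rho(x)|\le C\delta^{-1}\e^{-3/2}\big(\delta^3+LK^{-1/2}\rho^{-5/2}\big)=o(1).
\]
Since $\omega$ is the bilaplacian of a function in $\mathrm C_c^\infty(B_2)$, equation \eqref{theta} gives
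\[
\vartheta*\omega_h(x)=h^{-4}\int\bar T\cdot\psi+O\big(\delta^{-2}K^{-1/2}\rho^{-5/2}\big),
\]
where $\psi$ is a bounded multiple of a test field for $B_{2h}(x)$.

Split $\psi$ by the partition of unity. Only cubes with $r_i+|x-x_i|\le Ch$ contribute. The support of each contributing cutoff lies in a ball of radius $Cr_i$ that contains a point outside $O$. If $C_0$ is large, this ball is not contained in $A$, and its double has $\bar m$-measure at most $C\lambda r_i^3$. Lemma \ref{flux} yields
\[
\Big|\int\bar T\cdot\psi\Big|\le C\sum_{r_i+|x-x_i|\le Ch}\big(\lambda^{3/2}r_i^4+\e^{-1}K^{-1/2}\lambda^{1/2}r_i^3\big).
\]
In this sum $\sum r_i^3\le Ch^3$. Summing over $h\ge\rho$, we obtain
\[
|\vartheta*\varphi_r(x)|\le C\lambda^{3/2}I(x)+o(1),\qquad I(x)=\sum_i\frac{r_i^4}{(r_i+|x-x_i|)^4}.
\]
Since $\int I\le C|O|$, Chebyshev's inequality proves \eqref{weak}.

\medskip\noindent\emph{Step 2: the current vanishes in the limit.} For fixed $r$, Lemma \ref{flux} gives $|\vartheta*\varphi_r|=O(\delta^{-1})$ on bounded sets. Together with \eqref{weak}, this bounds $\int|\vartheta*\varphi_r|^{1/2}$ on bounded sets. By \eqref{theta} and \eqref{ell}, $\vartheta*\varphi_r$ is locally bounded in $\mathrm C^1$. Hence $\dv T_\infty=0$, and hypothesis (ii) of Proposition \ref{liou} holds in the limit. We conclude that $T_\infty=0$.

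We record two consequences. First, by mollifying and estimating the remainder as in \eqref{rem},
\begin{equation}\label{small}
\sup\Big\{\Big|\int T\cdot\psi\Big|:\psi\text{ a test field for }B_4\Big\}=o(\e^{3/2}).
\end{equation}
Second, $|\dv T*\varphi_1|\le C\delta\e^{3/2}$ in $B_4$. Writing $\omega=\Delta^3\psi$ and using $\Div X=0$, we also have $\|\dv T*\omega_h\|_{\mathrm W^{-2,2}(B_4)}\le C\delta\e^{1/2}h$ for $h<1$. Therefore
\begin{equation}\label{divT}
\|\dv T\|_{\mathrm W^{-2,2}(B_4)}\le C\delta\e^{1/2}.
\end{equation}

\medskip\noindent\emph{Step 3: removal of the ball.} Let $\chi\in \mathrm C_c^\infty(B_3;[0,1])$ equal one on $B_2$. By \eqref{vol} we can choose $t\in(1,3/2)$ so that
\[
X_0=\big((1-\chi)T,\ (1-\chi)\Xi,\ A\setminus B_t\big)\qquad\text{satisfies}\qquad\E(X_0)\le\E(X)-\e+C\e^{3/2}.
\]
To obtain a competitor we must realize $g=\dv^5(\chi\tau)$.

Call a triple \emph{harmless} if it is supported in $B_C$ and costs $o(\e)$, or is supported in $B_{R_*}$ and costs $o(\e R_*^{-2})=o(\delta^{0.424})$. By \eqref{add}, adding a bounded number of harmless triples to $X_0$ increases its cost by at most $o(\e)$.

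Let $h_0\simeq\delta^{1/10}$ and $F=(\chi T)*\varphi_{h_0}$. Then
\begin{equation}\label{split}
g=\sum_{h<h_0}g*\omega_h+\dv^5\big((\chi\Xi)*\varphi_{h_0}\big)+\Lc F .
\end{equation}
We treat the three terms in turn. Whenever \eqref{ker1} is used, the terms containing $\delta^J$ add up to a harmless leak.

\smallskip\noindent(a) \emph{High frequencies.} Since $\dv^5\tau=0$, we have $g=g_T+g_\Xi$, where
\[
g_T=\sum_{|\alpha|\le4}\partial^\alpha(\chi_\alpha\cdot\Mb^TT),\qquad g_\Xi=\sum_{|\alpha|\le4}\partial^\alpha(\chi_\alpha\cdot\Xi),
\]
and the smooth coefficients $\chi_\alpha$ are supported in $B_3\setminus B_2$. By \eqref{ker2}, the sums $\sum_{h<h_0}g_\Xi*\omega_h$ and $\sum_{h<1/K}g_T*\omega_h$ are realized by leaks in $B_4$ of cost at most $Ch_0^2\e$ and $C\e/K$. These are harmless.

For $1/K\le h<h_0$ use \eqref{ker1}, and cut $F^h=h^5k_h*g_T$ at scale $h$. We have $\|F^h\|_2\le Ch\e^{1/2}$. The amplitudes are at most $C\e^{1/2}h^{-1/2}$, so the parts are atoms.

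The atoms with $B_{3h}(z)\subset A$ are supported in $A\setminus B_t$. We add them directly to the current of $X_0$. Their sum has norm at most $Ch_0\e^{1/2}$, so the cost changes by $o(\e)$.

For each remaining atom, Lemma \ref{flux} bounds the amplitude by
\[
Ch^{-2}\Big(h^{-1/2}\mu(B_{6h}(z))^{3/2}+\int_{B_{6h}(z)}|\Xi|\Big).
\]
By H\"older's inequality, those of size $h$ have total weight at most $C(h^{2/3}\e+K^{-1/3})$. Proposition \ref{atoms} realizes all of them in $B_4$ at a cost at most $C\delta^{-4\gamma}h_0^{2/3}\e=o(\e)$.

\smallskip\noindent(b) \emph{The smoothed leak.} Let $R_2\simeq\delta^{-10\gamma}$, and write $\varphi_{h_0}=\varphi_{R_2}+\sum_{h_0\le h<R_2}\omega_h$. The leak $(\chi\Xi)*\varphi_{R_2}$ costs at most $C\e R_2^{-3}$, so it is harmless. To the other terms apply \eqref{ker1} and cut at scale $h$. This gives atoms of amplitude at most $CK^{-1/2}h^{-3/2}$ and total weight at most $\delta^{-1}K^{-1/3}$. By Proposition \ref{atoms} they are realized by a harmless triple.

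\smallskip\noindent(c) \emph{The smoothed current.} By \eqref{vol}, $\|T\|_{\mathrm L^1(B_3)}\le C\e^{5/4}\le Ch_0^5$. Hence $|F|+|\nabla F|\le1$, and Lemma \ref{tree} applies with $b=1$. Its leak $X_2$ is harmless. Its atoms are realized in $B_{R_*}$ at a cost at most $\delta^{1/2}$, which is harmless too. It remains to show that $\E(X_1)=o(\e)$.

By \eqref{divT}, $|(\chi\dv T)*\varphi_{h_0}|\le C\delta\e^{1/2}h_0^{-7/2}\le\delta^{4/5}$. Therefore
\begin{equation}\label{qz}
q_z^h=\int T\cdot\nabla\chi\,(\eta^h_z*\varphi_{h_0})+O(\delta^{4/5}h^3).
\end{equation}
Since $|A\cap B_C|\le C\e^{3/2}\ll h_0^3$, Lemma \ref{flux} applies to all balls of radius at least $h_0$ that occur here. With $\bar h=\max\{h,h_0\}$ it gives
\[
|q_z^h|\le C(h/\bar h)^3\,\bar h^{-1/2}\mu(B_{C\bar h}(z))^{3/2}+C\delta^{4/5}h^3 .
\]
Summing over $z$, we find
\[
S_h\le C\big(\bar h^{2/3}\e+\delta^{8/15}\big),\qquad h\sum_z|q^h_z|\le C\big(h^{1/2}\e^{3/2}+h\delta^{4/5}\big).
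\]
For each fixed $h$, both left-hand sides are of smaller order: by \eqref{small} and \eqref{qz} they are $o(\e)$ and $o(\e^{3/2})$. Similarly $\int x^\alpha F=\int x^\alpha\chi T=o(\e^{3/2})$ for $|\alpha|\le6J$. There are at most $CL$ levels, and $L^2(h_0^{2/3}\e+\delta^{8/15})=o(\e)$. Dominated convergence now gives
\[
S_*^{1/2}+\sum_hS_h^{1/2}=o(\e^{1/2}).
\]
By \eqref{treecost}, $X_1$ is harmless.

\smallskip
Adding all these contributions to $X_0$, we obtain a triple $X'$ with $\Div X'=\Div X$ that equals $X$ outside a compact subset of $B_{R_*}$. It satisfies $\|\tau'-\tau\|_2\le C\e^{1/2}$ and $\E(X')\le\E(X)-\e+o(\e)$. This contradicts stability.
\end{proof}

\section{Proof of Theorems \ref{thm1} and \ref{thm2}}\label{s:main}

We keep the setting of Section \ref{s:thin}. For a thin ball $B=B_r(y)$ write $\widehat B=\overline B_{4Lr}(y)$.

\begin{lemma}[the next generation]\label{children}
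For every stable thin ball $B=B_r(y)$ there are finitely many thin balls $B^i=B_{r_i}(y_i)$, called its children, such that $\widehat B^i\subset\widehat B$, the balls $3\widehat B^i$ are disjoint, and
\begin{equation}\label{child}
r_i\le\rho r,\qquad\sum_ir_i^2\ge\delta^4r^2,\qquad m(B_R(y_i))\le\delta^{-3}R^2\quad\text{for }r_i\le R\le5Lr .
\end{equation}
\end{lemma}

\begin{proof}
Scale to $B=B_1$, and take $G$ from Proposition \ref{cloud}. Remove from $G$ the points where $\mathcal M(m\llcorner B_{4L})>\delta^{-2}$. They have measure at most $C\e L^2\delta^2\le\delta^2/2$. The rest contains at least $c\delta^2\rho^{-3}$ points at mutual distance at least $4\rho$. The union $H$ of the balls of radius $2\rho$ about them satisfies $\mu(H)\ge c\delta^4$.

For $x\in H$ we have $B_{2\rho}(x)\not\subset A$ and
\begin{equation}\label{cubic}
m(\overline B_R(x))\le C\delta^{-2}R^3\qquad\text{for }\rho\le R\le L .
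\end{equation}
So Lemma \ref{stop}, with $r''=\rho$ and $r'=\delta^3$, provides a thin ball centered at $\mu$-almost every $x\in H$. By Vitali's lemma, choose countably many such that the balls $3\widehat B^i$ are disjoint and the balls $15\widehat B^i$ cover $\mu$-almost all of $H$. As $60L\le R_*$,
\[
c\delta^4\le\sum_im(15\widehat B^i)\le C\e L^2\sum_ir_i^2 .
\]
Since $\e L^2$ is small, a finite subfamily has $\sum r_i^2\ge\delta^4$. The last bound in \eqref{child} follows from Lemma \ref{stop} for $R\le\rho$, from \eqref{cubic} for $\rho\le R\le L$, and from the thinness of $B_1$ for $R\ge L$.
\end{proof}

\begin{proposition}[a Cantor set of singular points]\label{cantor}
Let $B^0=B_{r_0}(y_0)$ be thin. Assume that every thin ball $B=B_r(y)$ with $\widehat B\subset\widehat B^0$ and
\begin{equation}\label{morrey}
m(B_R(y))\le\delta^{-4}R^2\qquad\text{for }r\le R\le r_0
\end{equation}
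is stable. Then $\Hc^s\big(\widehat B^0\cap(\partial A\setminus\partial^*A)\big)>0$.
\end{proposition}

\begin{proof}
Starting from $B^0$, apply Lemma \ref{children} repeatedly. This is legitimate because every descendant $B_r(y)$ satisfies \eqref{morrey}. Indeed, suppose that $R$ lies between the radius of a ball $B_{r'}(y')$ in its line of descent and the radius of that ball's parent. Then $B_R(y)\subset B_{5LR}(y')$, and \eqref{child} applies.

Let $S$ be the intersection, over all generations, of the unions of the balls $\widehat B$. It is a compact subset of $\overline A$. By \eqref{vol}, around each $x\in S$ there are arbitrarily small balls in which $A$ has volume fraction at most $C\e^{3/2}<1/4$. Since $A$ is open, it follows that $S\subset\partial A\setminus\partial^*A$.

Define a probability measure $\nu$ on $S$ by dividing the mass of each $\widehat B$ among its children in proportion to $r_i^2$. The choice of $n$ gives $\delta^{-4}\rho^{2-s}\le1$. By \eqref{child} and induction, $\nu(\widehat B)\le(r/r_0)^s$ for each ball $B$ of radius $r$ in the construction. In particular, $\nu$ has no atoms.

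Let $D$ be a ball of radius $R$ containing at least two points of $S$. Let $B$, of radius $r$, be the last ball of the construction with $S\cap D\subset\widehat B$. If $R\ge r$, then $\nu(D)\le(R/r_0)^s$. Otherwise, consider the children $B^i$ of $B$ for which $\widehat B^i$ meets $D$. There are at least two, and the balls $3\widehat B^i$ are disjoint. Hence $4Lr_i\le R$, and the closures of these children lie in a ball of radius $4R$ about the center of one of them. By \eqref{child}, $\e\sum r_i^2\le16\delta^{-3}R^2$, where the sum is over these children. Thus
\[
\nu(D)\le16\,\e^{-1}\delta^{-7}(R/r)^2(r/r_0)^s\le16\,\e^{-1}\delta^{-7}(R/r_0)^s .
\]
The mass distribution principle gives $\Hc^s(S)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Take the materials \eqref{materials}, with $\delta$ small, and the load $f=-K^{-1/2}\delta^{-2}\omega_\delta$. Let $A$ solve \eqref{P}, and let $X$ attain the minimum in \eqref{dual}. Every thin ball is stable, so by Proposition \ref{cantor} it suffices to find one.

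We have $-f=\Lc F+\dv^5\big(\delta^JK^{-1/2}e(\cdot/\delta)\big)$, where $F=K^{-1/2}k(\cdot/\delta)$ is an atom of size $2\delta$ and amplitude $CK^{-1/2}$. Proposition \ref{atoms} gives
\[
\E(X)\le CL^2\delta^{7/3}K^{-1/3}+C\delta^{2J}\le K^{-1/3}.
\]
In particular, $|A|\le CK^{-1/2}$ and $\|\Xi\|_2\le CK^{-2/3}$.

The load vanishes for $\delta\le|x|\le3\delta/2$. Let $\chi$ be a cutoff function at scale $\delta$, equal to one on $B_{9\delta/8}$ and supported in $B_{11\delta/8}$. If $A$ did not meet the shell between these two balls, testing $\Div X=-f$ with $\chi$ would give
\[
K^{-1/2}\delta^{-2}=\Big|\int\Xi\cdot\nabla^5\chi\Big|\le CK^{-2/3}\delta^{-7/2},
\]
which is false. So the shell contains a point $y_0\in A$. Lemma \ref{stop}, with $r'=\delta/10$ and $r''=r'/R_*$, gives a thin ball centered at $y_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
We first take $N=3$ and $0<s<2$.

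\emph{The functional.} Identify $\tau\in V$ with the quintic $\zeta\mapsto\tau\cdot\zeta^{\otimes5}$, and identify $\R^{45}$ with the space of homogeneous quartics $a:\R^3\to\R^3$. Define a linear map $\pi:\R^{45\times3}\to V$ by
\[
\pi(a\otimes\xi)(\zeta)=a(\zeta)\cdot(\xi\times\zeta).
\]
For $\xi\ne0$, the image of $a\mapsto\pi(a\otimes\xi)$ consists exactly of the quintics that vanish at $\xi$. In particular, $\pi$ is onto. With the tensors \eqref{materials} and a small number $\kappa>0$, chosen after $\delta$, set
\[
Q_i(G)=\sigma_i^{-1}\pi G\cdot\pi G+\kappa|G|^2 .
\]
These forms are positive definite, and $Q_1\le Q_2$.

Let $\mathbb T=\R^3/(4\Z)^3$ and $\bar\tau=K^{-2/3}\Mb^T\mathbf e_1$, and choose $G_0$ with $\pi G_0=\bar\tau$. By the direct method there is a minimizer $(v,A)$ of $\mathcal F$ on $\mathbb T$ among pairs with $v-G_0x$ periodic and $|A|\le32$.

By Fourier series, the fields $\tau=\pi\nabla v$ are exactly the periodic fields with mean $\bar\tau$ and $\dv^5\tau=0$. For given $\tau$, the least value of $\int|\nabla v-G_0|^2$ is $\int\mathcal S\tau\cdot\tau$, where $\mathcal S$ is a nonnegative symmetric Fourier multiplier that annihilates constants. Its symbol is homogeneous of degree zero. It is smooth away from the origin, because $a\mapsto\pi(a\otimes\xi)$ has constant rank. Thus $(v,A)$ gives a triple $X$ that minimizes
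\begin{equation}\label{per}
\E(X)+\kappa\int_{\mathbb T}\mathcal S\tau\cdot\tau
\end{equation}
among triples with $\Div X=0$, mean stress $\bar\tau$ and $|A|\le32$.

Comparison with $(0,\bar\tau,\emptyset)$ gives $\E(X)\le CK^{-1/3}$, and hence $|A|\le CK^{-1/2}$. Any change inside a unit ball that preserves $\Div X$ is admissible. Indeed, it respects the volume constraint, and testing with quintic polynomials shows that it preserves the mean stress. In particular, $A$ is outward minimizing, and $(v,A)$ is a local minimizer of $\mathcal F$, in every unit ball.

\emph{A thin ball.} Suppose that $A=\emptyset$, so that $\tau=\bar\tau$. Let $F=K^{-2/3}\chi(\cdot/\delta)\mathbf e_1$, with $\chi\in \mathrm C_c^\infty(B_1;[0,1])$ not identically zero. Subtract $\Mb^TF$ from $\Xi$, and add the triple given by Proposition \ref{atoms}. By \eqref{add}, the value of \eqref{per} changes by at most
\[
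-c\delta^3K^{-1/3}+CLK^{-7/18}+CL^2K^{-4/9}+C\kappa .
\]
This is negative for small $\delta$ and $\kappa$. So there is a point $y_0\in A$. Lemma \ref{stop}, with $r'=1/2$ and $r''=r'/R_*$, gives a thin ball $B^0=B_{r_0}(y_0)$ with $m(B_R(y_0))\le\e R^2$ for $r_0\le R\le1/2$.

\emph{Stability.} Let $B_r(y)$ be a thin ball as in Proposition \ref{cantor}. By \eqref{morrey} and the last bound, $\|\tau\|_{\mathrm L^2(B_R(y))}\le C_\delta R$ for all $R\ge r$, where balls are taken in $\mathbb T$ and $C_\delta$ does not depend on $\kappa$. The operator $\mathcal S$ is bounded on $\mathrm L^2$, and its kernel is $O(|x|^{-3})$. Summing over dyadic annuli gives $\|\mathcal S\tau\|_{\mathrm L^2(B_{R_*r}(y))}\le C_\delta r$.

A competitor as in the definition of stability therefore changes the last term of \eqref{per} by at most $C_\delta\kappa r^2$. If $C_\delta\kappa<\e/2$, no such competitor exists. Proposition \ref{cantor} now gives $\Hc^s(\Sigma(A))>0$ in $B_1(y_0)$. After a translation, this proves the theorem for $N=3$.

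\emph{Higher dimensions.} For $N>3$ write $G=(G',G'')$, where $G'$ consists of the first three columns, and use the forms $Q_i(G')+|G''|^2$. Extend $(v,A)$ constantly in the last $N-3$ variables. The energy of a competitor is at least the integral of the energies of its three-dimensional slices, so the extension is a local minimizer. Its singular set is the product of the three-dimensional one with $\R^{N-3}$, and has dimension at least $s+N-3$. Since $s<2$ was arbitrary, the proof is complete.
\end{proof}

\section{Glossary of constants}

\begin{center}
\begin{tabular}{|c|c|l|}\hline
Constant & Value & Description\\\hline
$n$ & $\ge\max\{100,50/(2-s)\}$ & fixed first\\
$J$, $\gamma$ & $10^4n^2$, $1/1000$ & order of the kernels, spreading exponent\\
$\delta$ & small, depending on $n$ & strength of the induced source\\
$K$ & $\delta^{-n}$ & contrast\\
$L$ & $|\log\delta|$ & order of the number of dyadic levels\\
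$\e$ & $\delta^{2/5}$ & energy density of a thin ball\\
$R_*$ & $\delta^{-12\gamma}$ & relative size of the comparison region\\
$\rho$ & $\simeq K^{-1/10}$ & resolution at which the cloud is detected\\\hline
\end{tabular}
\end{center}

\end{document}
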